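\documentclass[10pt,journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Quasi-Stability of Synchronized Queues in Discrete-Time\\ under Fading Rerouting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A batch of $d\geq4$ synchronized queues with i.i.d.\ Bernoulli arrivals is transient. We ask how fast the opportunities to redirect an arriving customer may fade if the batch is still to run empty infinitely often. Links between the queues open at random, with nonincreasing probabilities whose sum is below the spare capacity of the server.

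For two-way links, a suitable policy exists if and only if $\sum_t\prod_{k=1}^{d-1}(\lambda_k(t)+t^{-1/2})$ diverges, where the $\lambda_k(t)$ are the $d-1$ largest eigenvalues of the graph Laplacian weighted with these probabilities. Joining the shorter queue succeeds whenever any policy does. This follows from a version of P\'olya's theorem for steered lattice walks.

For one-way links that form a connected acyclic graph on $d\geq 4$ queues and share a probability proportional to $(t+1)^{-\alpha}$, a suitable policy exists if and only if $\alpha\leq\kappa/(2\kappa+2d-6)$. Here $\kappa\in(0,1)$ is determined by the first Dirichlet eigenvalue of a spherical domain associated with the graph.
\end{abstract}

\begin{IEEEkeywords}
Synchronized Queues, Controlled Random Walks, Graph Laplacian, Cones
\end{IEEEkeywords}

\section{Introduction}

A conventional queue is kept short by a sufficiently fast server. In a batch of \textit{synchronized} queues, where each service removes one customer from every queue, speed is not enough: the differences between the queues, called the excess, are untouched by service. One way to reduce the excess is to send a customer to a queue other than its own, as when a part on an assembly line is substituted for another.

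Without such intervention the backlog has no stationary distribution \cite{Harrison}. For two queues, arrival rates that react to the excess were studied in \cite{Latouche}. Schoeffauer and Wunder \cite{SW} treat the excess of $d$ queues in discrete time as a random walk on a quotient lattice, and find it null-recurrent (quasi-stable) for $d\in\{2,3\}$ and transient (unstable) for $d\geq4$. They close by suggesting routing as a means of obtaining stability.

However, quasi-stability is weaker than stability and should be cheaper to obtain. We therefore ask \textit{how little rerouting turns an unstable batch into a quasi-stable one, and between which queues it is needed}. Suppose that $d\geq4$ and that each link of a connected graph on the queues is usable with a small probability proportional to $(t+1)^{-\alpha}$. If links work in both directions, the threshold is $\alpha=1/(d-1)$. This is a special case of a series test in which each link may fade at its own, arbitrary speed. If links work in one direction and form no directed cycle, the threshold is positive but below $1/(2d-4)$, and we express it through a Dirichlet eigenvalue.

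The underlying problem concerns a random walk with a weak, time-dependent control. Recurrence under a prescribed time-dependent drift is analyzed in one dimension in \cite{MV,GO}. Sharp density bounds for one-dimensional diffusions with bounded drift are given in \cite{QZ}, and \cite{GPZ} estimates point probabilities when the variance is controlled instead. The closest result known to us is that of Dembo, Huang and Sidoravicius \cite{DHS}: under regularity assumptions, a walk confined to dilates $f(t)K$ of a domain in dimension $n\geq3$ is recurrent exactly when $\int f(t)^{-n}dt$ diverges. Our series can also be read as a sum of inverse volumes. But here no domain is given, different directions have unrelated scales, and instability has to be proved against every policy. To our knowledge, neither the series test nor the one-way threshold has appeared before.

We first state the model and the two results on queues. Then we pass to a steered random walk and formulate the series test in that generality. The proofs follow case by case, and a last step leads from the excess back to the queues.

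\section{System Model}

We extend the model of \cite{SW} by a rerouting term. The state $q_t\in\mathbb{N}^d$, $d\geq2$, starts at a fixed $q_0$ and obeys
\begin{equation}
	\label{eq:evolution}
	q_{t+1}=q_t-\one m_tv_t+a_t+u_t .
\end{equation}
The entries of $a_t$ are Bernoulli variables with parameter $p\in(0,1)$, and $m_t$ is Bernoulli with parameter $\bar m$. The server works whenever it can: $v_t=1$ if $q_t\geq\one$, and $v_t=0$ otherwise.

Let $E$ be a set of \textit{links} $e=(i,j)$, $i\neq j$, and put $b_e=\mathbf{e}_i-\mathbf{e}_j$. At most one link $\ell_t$ is open in slot $t$, and we write $\ell_t=\emptyset$ if there is none. We call $\eps_e(t)=\PP[\ell_t=e]$ the \textit{rate} of $e$. All arrivals, all $m_t$ and all $\ell_t$ are independent.

If $e=(i,j)$ is open and a customer arrives at $i$, the controller may redirect it to $j$, so that $u_t=-b_e$. A \textit{one-way} link permits nothing else. A \textit{two-way} link alternatively permits redirecting an arrival at $j$ to $i$, so that $u_t=b_e$. Without redirection, $u_t=0$. A \textit{policy} decides on the basis of $a_t$, $\ell_t$, the entire past and private coin tosses. The policy \textit{join the shorter queue} (JSQ) redirects a customer whenever an open link leads to a queue that is strictly shorter in $q_t$.

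We assume throughout that
\begin{equation}
	\label{eq:load}
	\text{every $\eps_e(t)$ is nonincreasing in $t$}
	\qquad\text{and}\qquad
	p+\sum_{e\in E}\eps_e(0)<\bar m .
\end{equation}
The second condition says that rerouting cannot overload a queue. As the dynamics depend on time, we define our notions pathwise. The batch is \textit{quasi-stable} if almost surely $q_t=0$ for infinitely many $t$, and \textit{unstable} if almost surely $|q_t|\to\infty$.

Let $\lambda_1(t)\geq\dots\geq\lambda_{d-1}(t)\geq0$ be the eigenvalues of the weighted Laplacian
\begin{equation}
	\label{eq:laplace}
	L_t=\sum_{e\in E}\eps_e(t)\,b_eb_e^\intercal
\end{equation}
on the hyperplane $\one^\perp$. Our main result is the following.

\begin{theorem}
\label{th:two}
Let all links be two-way and assume \eqref{eq:load}. If
\begin{equation}
	\label{eq:series}
	\sum_{t=1}^\infty\ \prod_{k=1}^{d-1}\left(\lambda_k(t)+\frac{1}{\sqrt t}\right)
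\end{equation}
converges, the batch is unstable under every policy. If it diverges, the batch is quasi-stable under JSQ.
\end{theorem}
\begin{proof}
The proof occupies Section~\ref{sec:walk} and Sections~\ref{sec:A}, \ref{sec:B} and \ref{sec:E}.
\end{proof}

Without links, \eqref{eq:series} is $\sum t^{-(d-1)/2}$, and we recover the boundary between $d=3$ and $d=4$ from \cite{SW}. Two further cases show the role of the graph.
\begin{itemize}
\item Let $d\geq4$, let all links have the same rate $\eps(t)$, and let the graph have $r$ components. The test becomes $\sum t^{-(r-1)/2}\eps(t)^{d-r}=\infty$. Borderline rates that still pass it are $t^{-1/(d-1)}$ for $r=1$, $t^{-1/(2d-4)}$ for $r=2$, and $(\log t)^{-1/(d-3)}$ for $r=3$. For $r\geq4$ no rate does.
\item Let $\eps_e(t)$ be of order $t^{-\alpha_e}$. Give each link the length $\min(\alpha_e,\frac12)$ and each unlinked pair of queues the length $\frac12$. By \eqref{eq:eigen} below, the series diverges if and only if a minimum spanning tree has length at most $1$.
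\end{itemize}

Now let the links be one-way and form a \textit{connected acyclic} graph, that is, one that has no directed cycle and is connected when directions are ignored. The directions of excess that the links can remove form the cone
\begin{equation}
	\cone=\Big\{\sum_{e\in E}c_eb_e:\ c_e\geq0\Big\}\subset\one^\perp .
\end{equation}
It has interior points by connectedness and contains no line by acyclicity. Remove $\cone$ from the unit sphere of $\one^\perp$, and let $\omega$ be the first Dirichlet eigenvalue of the spherical Laplacian on the remainder. Define $\kappa>0$ by $\kappa(\kappa+d-3)=\omega$. The remainder contains a closed hemisphere, so $\kappa<1$.

\begin{theorem}
\label{th:one}
Let $d\geq4$ and let one-way links form a connected acyclic graph. Let each have the rate $\eps(t)=\eps_0(t+1)^{-\alpha}$ with $\eps_0>0$ and $\alpha\geq0$, and assume \eqref{eq:load}. Put
\begin{equation}
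	\alpha^*=\frac{\kappa}{2(\kappa+d-3)} .
\end{equation}
If $\alpha>\alpha^*$, the batch is unstable under every policy. If $\alpha\leq\alpha^*$, it is quasi-stable under some policy.
\end{theorem}
\begin{proof}
The proof occupies Section~\ref{sec:walk} and Sections~\ref{sec:C}, \ref{sec:D} and \ref{sec:E}.
\end{proof}

\section{Corresponding Random Walk}
\label{sec:walk}

As in \cite{SW}, we factor out the diagonal. Let $X_t$ and $\xi_t$ be the orthogonal projections of $q_t$ and $a_t$ onto $\one^\perp$. They lie in a lattice of dimension $n=d-1$, and \eqref{eq:evolution} turns into
\begin{equation}
	\label{eq:walk}
	X_{t+1}=X_t+\xi_t+u_t .
\end{equation}

More generally, let $\Lambda\subset\mathbb{R}^n$ be a lattice of full rank and $(b_e)_{e\in E}$ a finite family in $\Lambda$. A process \eqref{eq:walk} with fixed $X_0\in\Lambda$ is a \textit{steered walk} for a filtration $(\F_t)$ if the following holds.
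\begin{itemize}
\item The variables $\xi_t,\ell_t,u_t$ are $\F_{t+1}$-measurable, and $\xi_t$, $\ell_t$ and $\F_t$ are independent.
\item The $\xi_t$ have a common centered law, whose support is finite, contains $0$ and generates the group $\Lambda$.
\item We have $u_t\in\{0,\pm b_e\}$ if $\ell_t=e$, which has probability $\eps_e(t)$, and $u_t=0$ if $\ell_t=\emptyset$.
\item The rates are nonincreasing and $\sum_e\eps_e(0)<1$.
\end{itemize}
Write $\PP_t$ and $\EE_t$ for conditioning on $\F_t$. A policy is \textit{restoring} if, for a constant $\rho\in(0,1]$,
\begin{equation}
	\label{eq:restoring}
	\Delta_t:=\EE_t[X_{t+1}-X_t]=-\rho\sum_{e}\eps_e(t)\sgn\langle X_t,b_e\rangle\,b_e .
\end{equation}
On two-way links, JSQ is restoring with $\rho=p$. With $L_t$ from \eqref{eq:laplace} acting on $\mathbb{R}^n$, set
\begin{equation}
	M_t=L_t+t^{-1/2}I,\qquad \Phi(t)=\det M_t,\qquad \Sigma(N)=\sum_{t=1}^N\Phi(t).
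\end{equation}
The matrices $M_t$, and hence the numbers $\Phi(t)$, decrease in $t$.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on the time, the starting state or the policy (other than through $\rho$), and $\asymp$ means equality up to such constants. The constant $B$ bounds $|X_{t+1}-X_t|$.

To interpret $\Phi$, we rank the links. After adding links of rate $0$, we may assume that the $b_e$ span $\mathbb{R}^n$. Let $H_0=\{0\}$. For $k=1,\dots,n$, choose among the links with $b_e\notin H_{k-1}$ one of largest rate, call this rate $\eta_k$, and put $H_k=H_{k-1}+\mathbb{R}b_e$. For a graph this is Kruskal's algorithm. We call $\eta_1\geq\dots\geq\eta_n$ the \textit{ranked rates}. If the ranking is made at time $t$, then $x^\intercal L_tx\geq c\eta_k|x|^2$ on $H_k$ and $x^\intercal L_tx\leq C\eta_k|x|^2$ on $H_{k-1}^\perp$. The min-max principle gives
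\begin{equation}
	\label{eq:eigen}
	\lambda_k(t)\asymp\eta_k,\qquad \Phi(t)\asymp\prod_{k=1}^n\big(\eta_k+t^{-1/2}\big).
\end{equation}

Let $\pi_k$ be the orthogonal projection onto $H_k^\perp$. Since $H_k$ is spanned by lattice vectors, $\pi_k\Lambda$ is a lattice. Thus $(\pi_kX_t)$ \textit{is again a steered walk}, of dimension $n-k$ and with ranked rates $\eta_{k+1},\dots,\eta_n$. Only finitely many subspaces can occur, so constants may be chosen uniformly over them.

Intuitively, a restoring drift $\eta$ confines a coordinate to a range $1/\eta$, while a free coordinate spreads over $\sqrt t$. Hence the walk should occupy about $1/\Phi(t)$ lattice points. This leads to the general form of the series test.

\begin{theorem}
\label{th:walk}
Let $(X_t)$ be a steered walk. If $\sum_t\Phi(t)<\infty$, then almost surely $|X_t|\to\infty$ under every policy. If $\sum_t\Phi(t)=\infty$, then under every restoring policy almost surely $X_t=0$ for infinitely many $t$.
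\end{theorem}
\begin{proof}
The two parts are shown in Sections~\ref{sec:A} and \ref{sec:B}.
\end{proof}

\section{Proof of Main Theorems}

We bound point probabilities from above by projecting out the strongest link and using induction on the dimension. For the lower bound we go through the same projections in reverse order. For one-way links we count how often the uncontrolled walk can re-enter $\cone$. Duhamel's formula and chaining, which enter the first two lemmas, are standard tools from the theory of heat kernels.

Let $S_t=\xi_0+\dots+\xi_{t-1}$ have the law $g_t$, and put $\nabla_bg=g(\cdot-b)-g$. There is an $s_0$ such that, for $z\in\Lambda$ and each fixed $b\in\Lambda$,
\begin{gather}
	\label{eq:gauss}
	g_s(z)\leq Cs^{-n/2}e^{-c|z|^2/s}\quad(s\geq1),\qquad
	g_s(z)\geq cs^{-n/2}\quad(s\geq s_0,\ |z|\leq\sqrt s),
	\\
	\label{eq:grad}
	\|\nabla_bg_s\|_1\leq C(s+1)^{-1/2},\qquad
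	\|\nabla_bg_s\|_\infty\leq C(s+1)^{-(n+1)/2}\quad(s\geq0).
\end{gather}
Indeed, the local limit theorem \cite[Sec.~7]{Spitzer} gives \eqref{eq:gauss} without the exponential factor. That factor comes from Hoeffding's inequality, because one half of the walk must cover the distance $|z|/2$.

For \eqref{eq:grad}, the triangle inequality lets us assume that $b\neq0$ lies in the support of $\xi_0$. Condition on the set of steps with values in $\{0,b\}$ and on the values of all other steps. If the set has $N$ elements, we are left with a binomial law with $N$ trials. Its gradient has $\ell^1$-norm equal to twice its maximum, hence at most $C(N+1)^{-1/2}$. Averaging over the binomial variable $N$ gives the first bound. The second follows by splitting $g_s$ into a convolution of two halves.

Let $\mu_t$ be the law of $X_t$. For the nonzero vectors $b$ among the $\pm b_e$, put $\nu_{r,b}(z)=\PP[X_r+\xi_r=z,\,u_r=b]$. Then $\mu_{r+1}=\mu_r*g_1+\sum_b\nabla_b\nu_{r,b}$. Iteration gives, for $0\leq s\leq t$,
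\begin{equation}
	\label{eq:duhamel}
	\mu_t=\mu_{t-s}*g_s+\sum_{r=t-s}^{t-1}\sum_b\nu_{r,b}*\nabla_bg_{t-1-r},
	\qquad 0\leq\nu_{r,b}\leq Cw\,\mu_r*g_1 ,
\end{equation}
where $w$ is any bound on the rates of the links with $b_e\neq0$. The inequality holds for every policy because $\ell_r$ is independent of $X_r+\xi_r$.

The next two lemmas are stated from time $0$. They apply equally under $\PP_T$ to the walk started at time $T$.

\begin{lemma}
\label{lem:upper}
Let $\eta_1,\dots,\eta_n$ be the ranked rates at time $0$. For every policy and $t\geq1$,
\begin{equation}
	\|\mu_t\|_\infty\leq C\Psi(t),\qquad \Psi(t):=\prod_{k=1}^n\big(\eta_k+t^{-1/2}\big).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Write $\Lambda\cap H_1=\mathbb{Z}b$. On each line $z+\mathbb{Z}b$, the maximum of $g_s$ is at most the sum of $|\nabla_bg_s|$ over that line. Splitting the convolution into lines yields
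\begin{equation}
	\label{eq:lines}
	\|\mu_{t-s}*g_s\|_\infty\leq\|\nabla_bg_s\|_1\,\max_z\PP[\pi_1X_{t-s}=z].
\end{equation}
Take $s=\lfloor\min(t/2,\,c_0\eta_1^{-2})\rfloor$, with $c_0$ to be fixed. Then $(s+1)^{-1/2}\leq\sqrt{2/t}+\eta_1/\sqrt{c_0}$. By \eqref{eq:grad} and the induction hypothesis for $(\pi_1X_t)$, the right side of \eqref{eq:lines} is at most $C_0\Psi(t)$, with $C_0$ depending on $c_0$. Now \eqref{eq:duhamel} and \eqref{eq:grad} give
\begin{equation}
	\|\mu_t\|_\infty\leq C_0\Psi(t)+C\eta_1\sqrt s\max_{t/2\leq r<t}\|\mu_r\|_\infty ,
\end{equation}
where the last term is absent if $s=0$. We have $\eta_1\sqrt s\leq\sqrt{c_0}$ and $\Psi(r)\leq2^{n/2}\Psi(t)$ for $r\geq t/2$. Fix $c_0$ with $C\sqrt{c_0}\,2^{n/2}\leq\frac12$. Induction on $t$ then shows $\|\mu_t\|_\infty\leq2C_0\Psi(t)$.
\end{proof}

\begin{lemma}
\label{lem:lower}
Fix $A\geq1$ and $\theta\in(0,1]$. Let $w\in(0,2]$ bound the rates of all links with $b_e\neq0$. There is an integer $s\leq\max(\theta w^{-2},C)$, independent of $X_0$ and the policy, such that $\mu_s(z)\geq cw^n$ for all $z\in\Lambda$ with $|z-X_0|\leq A/w$. The constants do not depend on $w$.
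\end{lemma}
\begin{proof}
Suppose $w\sqrt h\leq1$ and use \eqref{eq:duhamel} with $s=t=h$. For $r<h/2$, combine $\|\nu_{r,b}\|_1\leq Cw$ with the second bound in \eqref{eq:grad}. For $r\geq h/2$, Lemma~\ref{lem:upper} gives $\|\nu_{r,b}\|_\infty\leq Cwh^{-n/2}$, which we combine with the first bound. It follows that $|\mu_h(z)-g_h(z-X_0)|\leq Cw\sqrt h\,h^{-n/2}$. By \eqref{eq:gauss}, there is a $c_0>0$ with
\begin{equation}
	\label{eq:near}
	\mu_h(z)\geq ch^{-n/2}\qquad\text{if }s_0\leq h\leq c_0w^{-2}\text{ and }|z-X_0|\leq\sqrt h .
\end{equation}
Enlarge $s_0$ so that for $h\geq s_0$ each ball of radius $\sqrt h/4$ contains at least $ch^{n/2}$ lattice points. Fix an integer $N\geq\max(\theta/c_0,\,8A^2/\theta)$ and put $h=\lfloor\theta w^{-2}/N\rfloor$.

If $h\geq s_0$, divide the segment from $X_0$ to $z$ into $N$ equal parts. Each has length at most $A/(Nw)\leq\sqrt h/2$. Put balls of radius $\sqrt h/4$ around the division points. By \eqref{eq:near}, each block of $h$ slots leads into the next ball with conditional probability at least $c$, and the last block leads to $z$ with conditional probability at least $ch^{-n/2}\geq cw^n$. Take $s=Nh$.

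If $h<s_0$, then $|z-X_0|\leq C$, and \eqref{eq:gauss} provides a fixed $s$ with $g_s(z-X_0)\geq c$. Independently, with probability at least $c$, no link opens during these $s$ slots.
\end{proof}

\begin{lemma}
\label{lem:zeroone}
Let $G_t\in\F_t$ be events and $c>0$. Suppose that for every $t_0$ there are a finite set $I$ of slots after $t_0$ and a number $R>0$ with
\begin{equation}
	\sum_{t\in I}\PP_{t_0}[G_t]\geq cR
	\qquad\text{and}\qquad
	\sum_{t\in I,\,t\geq s}\PP_s[G_t]\leq R\quad\text{for all }s\in I .
\end{equation}
Then almost surely infinitely many $G_t$ occur.
\end{lemma}
\begin{proof}
Decomposing at the first occurrence in $I$ gives $\PP_{t_0}[\bigcup_{t\in I}G_t]\geq c$. Hence $\PP_{t_0}[\bigcup_{t\geq t_1}G_t]\geq c$ whenever $t_0\geq t_1$. By L\'evy's zero-one law, this union has probability one for every $t_1$.
\end{proof}

\subsection{Case of Two-Way Links, Convergent Series}
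\label{sec:A}

Let $s\geq2$ and apply Lemma~\ref{lem:upper} to the last $\lfloor s/2\rfloor$ slots before time $t_0+s$. Monotonicity of the rates and \eqref{eq:eigen} give, for every policy and all $t_0$ and $z$,
\begin{equation}
	\label{eq:green}
	\PP_{t_0}[X_{t_0+s}=z]\leq C\Phi(\lfloor s/2\rfloor),
	\qquad
	\sum_{s=0}^N\PP_{t_0}[X_{t_0+s}=z]\leq C\Sigma(N).
\end{equation}
If the series converges, each lattice point is almost surely visited finitely often. So $|X_t|\to\infty$, and for the batch $|q_t|\geq|X_t|\to\infty$.

\subsection{Case of Two-Way Links, Divergent Series}
\label{sec:B}

Let the policy be restoring. Since $\langle X_t,\Delta_t\rangle\leq0$,
\begin{equation}
	\label{eq:second}
	\EE_s|X_t|^2\leq|X_s|^2+B^2(t-s)\qquad(s\leq t).
\end{equation}
Call $T=2^j$ \textit{regular} if $\Phi(2T)\geq\Phi(T)/4$. We claim that for large regular $T$,
\begin{equation}
	\label{eq:claim}
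	\PP_T[X_t=0]\geq c\Phi(T)\qquad\text{if }|X_T|\leq2B\sqrt T\text{ and }\tfrac32T\leq t\leq2T .
\end{equation}
Assume $|X_T|\leq2B\sqrt T$, rank the links at time $T$, and put
\begin{equation}
	w_k=\eta_k+T^{-1/2},\qquad w_{n+1}=T^{-1/2},\qquad \beta_k=\prod_{i=k+1}^n\frac{w_i}{w_k},
\end{equation}
with empty products equal to $1$. We call $k\leq n$ a \textit{gap} if $w_{k+1}\leq\delta w_k$, for a constant $\delta\in(0,1)$ fixed in Step 2.

\textit{Step 1: the drift.} The eigenvalues of $M_T^{-1/2}M_{2T}M_T^{-1/2}$ lie in $(0,1]$ and have product at least $\frac14$. So each is at least $\frac14$, and $L_t+T^{-1/2}I\succeq M_{2T}\succeq M_T/4$ for $T\leq t\leq2T$.

Split $X_t=y+z$ with $y\in H_k$ and $z=\pi_kX_t$. For $y\neq0$ we obtain
\begin{equation}
	\sum_e\eps_e(t)|\langle y,b_e\rangle|\geq c\,\frac{y^\intercal L_ty}{|y|}\geq(cw_k-Cw_{k+1})|y| .
\end{equation}
Links with $b_e\in H_k$ satisfy $\langle X_t,b_e\rangle=\langle y,b_e\rangle$, and all other links have rate at most $w_{k+1}$. Hence \eqref{eq:restoring} implies
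\begin{equation}
	\label{eq:drift}
	\langle y,\Delta_t\rangle\leq-(c_1w_k-Cw_{k+1})|y|,\qquad|\pi_k\Delta_t|\leq Cw_{k+1}.
\end{equation}

\textit{Step 2: a weighted estimate.} Let $k$ be a gap and $w=w_k\leq2$. We must show that $y$ is of order $1/w$ even on the rare event that $z$ is. To this end we use an exponential drift argument in the manner of \cite{Hajek}, with a weight that decays in $z$:
\begin{equation}
	V_t=\exp\big(\psi(\delta wy)-\psi(\delta wz)\big),\qquad\psi(x)=\sqrt{1+|x|^2}.
\end{equation}
As a function of $X_t$, the exponent has gradient of norm at most $2\delta w$ and Hessian of norm at most $\delta^2w^2$. Steps are bounded, so Taylor's formula and \eqref{eq:drift} give
\begin{equation}
	\frac{\EE_tV_{t+1}}{V_t}\leq1+\delta w^2\left(C_1\delta-c_1\frac{|\delta wy|}{\psi(\delta wy)}\right)
\end{equation}
with $c_1,C_1$ independent of $\delta$. Fix $\delta$ such that $C_1\delta\leq c_1/4$ and $\gamma:=c_1\delta/4\leq\frac14$. If $|\delta wy|\geq1$, the right side is at most $1-\gamma w^2$. Otherwise it is at most $1+\gamma w^2$, and $V_t\leq e^{2-\delta w|z|}$. In both cases,
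\begin{equation}
	\label{eq:lyap}
	\EE_tV_{t+1}\leq(1-\gamma w^2)V_t+2e^2\gamma w^2e^{-\delta w|\pi_kX_t|}.
\end{equation}
For $r\geq\frac98T$, Lemma~\ref{lem:upper} applied to $(\pi_kX_t)$ yields
\begin{equation}
	\EE_Te^{-\delta w|\pi_kX_r|}\leq C\prod_{i=k+1}^nw_i\sum_{x\in\pi_k\Lambda}e^{-\delta w|x|}\leq C\beta_k .
\end{equation}
For smaller $r$ we bound this expectation by $1$. Put $\zeta=w\sqrt T\geq1$, so that $V_T\leq e^{2B\zeta}$ and $\beta_k\geq\zeta^{-n}$. Iterating \eqref{eq:lyap}, we find for $\frac54T\leq t\leq2T$ that
\begin{equation}
	\EE_TV_t\leq Ce^{2B\zeta-\gamma\zeta^2/8}+C\beta_k\leq C\beta_k .
\end{equation}
For these $t$ and every $A>0$, Markov's inequality gives
\begin{equation}
	\label{eq:tight}
	\PP_T\big[\,|\pi_kX_t|\leq1/w_k,\ |X_t-\pi_kX_t|>A/w_k\,\big]\leq Ce^{-\delta A}\beta_k .
\end{equation}

\textit{Step 3: descent through the scales.} Let $\theta=1/(4n+4)$ and $T_k=(\frac32-k\theta)T$. We show for $k=n+1,n,\dots,1$ that, with suitable constants $A_k$,
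\begin{equation}
	\label{eq:descent}
	\PP_T\big[\,|X_t|\leq A_k/w_k\,\big]\geq c\beta_k\qquad(T_k\leq t\leq2T).
\end{equation}
For $k=n+1$ this follows from \eqref{eq:second}. Assume it for $k+1$. If $k$ is not a gap, take $A_k=A_{k+1}/\delta$ and note that $\beta_{k+1}\geq\beta_k$.

Let $k$ be a gap. If $k<n$, apply Lemma~\ref{lem:lower} to $(\pi_kX_t)$ with $w=w_{k+1}$ and $A=A_{k+1}+1$. It uses $s\leq\theta T$ slots when $T$ is large. Together with the assumption at time $t-s$, it gives
\begin{equation}
	\PP_T[\pi_kX_t=x]\geq c\beta_{k+1}w_{k+1}^{n-k}=c\prod_{i=k+1}^nw_i
\end{equation}
for $T_k\leq t\leq2T$ and all $x\in\pi_k\Lambda$ with $|x|\leq1/w_k$. There are at least $cw_k^{-(n-k)}$ such points, so $\PP_T[|\pi_kX_t|\leq1/w_k]\geq c\beta_k$. This last bound is trivially true for $k=n$ as well. Subtracting \eqref{eq:tight} with a sufficiently large constant $A$ proves \eqref{eq:descent} with $A_k=A+1$.

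Finally, \eqref{eq:descent} for $k=1$ and Lemma~\ref{lem:lower} with $w=w_1$ give $\PP_T[X_t=0]\geq c\beta_1w_1^n$ for $\frac32T\leq t\leq2T$. By \eqref{eq:eigen}, this is \eqref{eq:claim}.

\textit{Step 4: summation.} Put $\phi_j=2^j\Phi(2^j)$. Always $\phi_{j+1}\leq2\phi_j$, and $\phi_{j+1}\leq\phi_j/2$ unless $2^j$ is regular. Summing these inequalities shows
\begin{equation}
	\Sigma(2^J)\leq\sum_{j\leq J}\phi_j\leq2\phi_0+4\sum_{j<J,\ 2^j\text{ regular}}\phi_j .
\end{equation}
Fix $t_0$. By \eqref{eq:second}, $\PP_{t_0}[|X_T|\leq2B\sqrt T]\geq\frac12$ for large $T$. Since $\Sigma(2^J)\to\infty$, \eqref{eq:claim} now gives, for any large $j_0$ and all sufficiently large $J$,
\begin{equation}
	\label{eq:first}
	\sum_{2^{j_0}\leq t<2^J}\PP_{t_0}[X_t=0]\geq c\,\Sigma(2^J),
\end{equation}
with $c$ independent of $t_0$ and $j_0$. In view of \eqref{eq:green}, Lemma~\ref{lem:zeroone} applies with $R=C\Sigma(2^J)$. This proves Theorem~\ref{th:walk}.

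\subsection{Case of One-Way Links, $\alpha>\alpha^*$}
\label{sec:C}

We turn to the setting of Theorem~\ref{th:one}, where $n=d-1\geq3$ and $u_t\in-\cone$. A controller can imitate smaller rates by ignoring open links at random. It therefore suffices to treat $\alpha^*<\alpha<\frac12$ here and $\alpha=\alpha^*$ in the next case.

The covariance of $\xi_t$ is $p(1-p)I$ on $\one^\perp$. Let $W$ be a Brownian motion with this covariance, started at $0$. Fix a point $o$ such that the closed unit ball around $o$ lies in $\cone$. We use two published results.
\begin{itemize}
\item Consider an open cone in $\mathbb{R}^n$ over a Lipschitz spherical domain with first Dirichlet eigenvalue $\kappa(\kappa+n-2)$. Brownian motion started at a fixed point of the cone stays in it until time $s$ with probability asymptotic to a positive multiple of $s^{-\kappa/2}$ \cite{DeBlassie,BS}. For the complement of $\cone$, scaling turns this into
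\begin{equation}
	\label{eq:bm}
	\PP[W_r\notin\cone+xo\text{ for all }r\leq s]\asymp\min\big(1,(x^2/s)^{\kappa/2}\big)\qquad(x,s>0).
\end{equation}
\item As its steps are i.i.d., centered and bounded, $S$ can be coupled with $W$ for each $s\geq2$ such that $\PP[\max_{r=0,\dots,s}|S_r-W_r|>C\log s+x]\leq Ce^{-cx}$ for all $x\geq0$ \cite{Zaitsev}.
\end{itemize}

\begin{lemma}
\label{lem:cone}
Fix $A\geq0$ and $M\geq1$. For large integers $h$ and $h\leq s\leq h^M$,
\begin{equation}
	\PP\big[\dist(S_r,\cone)>A\sqrt h\text{ for all }h\leq r\leq s\big]\asymp(h/s)^{\kappa/2}.
\end{equation}
\end{lemma}
\begin{proof}
By the coupling and the Gaussian tail of the oscillation of $W$ on unit intervals, $|S_{\lfloor r\rfloor}-W_r|\leq\sqrt h$ for all real $r\leq s$, outside an event of probability at most $e^{-c\sqrt h}$. This is negligible because $s\leq h^M$.

If $S$ avoids $\cone$ on $[h,s]$, then $W$ avoids $\cone+\sqrt h\,o$ there, and so $W_r-W_h$ avoids $\cone+(\sqrt h+|W_h|)o$. Conditioning on $W_h$ and using \eqref{eq:bm} gives the upper bound for $s\geq2h$. For $s<2h$ it is trivial.

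Conversely, with probability at least $c(h/s)^{\kappa/2}$ we have $W_h\in-\cone-(A+2)\sqrt h\,o$ while $W_r-W_h$ avoids $\cone+\sqrt h\,o$ on $[h,s]$. Then $W$ avoids $\cone-(A+1)\sqrt h\,o$ on $[h,s]$. This set contains all points within distance $(A+1)\sqrt h$ of $\cone$, and the lower bound follows.
\end{proof}

\begin{lemma}
\label{lem:occ}
Fix $M\geq1$. Let all rates be at most a sufficiently small $w>0$, and put $h=\lfloor c_0w^{-2}\rfloor$ for a suitable constant $c_0\in(0,1]$. For every policy, every $z$ and $2h\leq N\leq h^M$,
\begin{equation}
	\sum_{t<2h}\mu_t(z)\leq C,\qquad\sum_{t=2h}^N\mu_t(z)\leq Ch^{1-n/2}(N/h)^{\kappa/2}.
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:upper} gives $\|\mu_t\|_\infty\leq Ct^{-n/2}$ for $1\leq t\leq2h$. As $n\geq3$, the first bound follows.

Let $Q$ be a cube of side $\sqrt h$. If $X_t$ and $X_{t+r}$ both lie in $Q$, then $\dist(S_{t+r}-S_t,\cone)\leq\sqrt{nh}$, because all controls lie in $-\cone$. Let $G_t$ be the event that this distance exceeds $\sqrt{nh}$ for all $h\leq r\leq N$. Then at most $h$ slots $t\leq N$ satisfy both $X_t\in Q$ and $G_t$. Since $G_t$ is independent of $\F_t$, Lemma~\ref{lem:cone} gives
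\begin{equation}
	\sum_{t\leq N}\mu_t(Q)\leq Ch(N/h)^{\kappa/2}.
\end{equation}
By \eqref{eq:gauss}, the maxima of $g_h$ over a tiling by such cubes add up to at most $Ch^{-n/2}$. Let $U=\sup_z\sum_{t=2h}^N\mu_t(z)$, which is finite. Summing \eqref{eq:duhamel} with $s=h$ over $2h\leq t\leq N$ and using \eqref{eq:grad}, we get
\begin{equation}
	U\leq Ch^{1-n/2}(N/h)^{\kappa/2}+Cw\sqrt h\,\big(U+Ch^{1-n/2}\big),
\end{equation}
where the last summand accounts for the slots in $[h,2h)$. Choose $c_0$ such that $Cw\sqrt h\leq C\sqrt{c_0}\leq\frac12$ and solve for $U$.
\end{proof}

For a fixed $t_0$ and a large power of two $T$, define
\begin{equation}
	\label{eq:defU}
	U(T)=\sup_z\sum_{t=T/2}^{3T}\PP_{t_0}[X_t=z].
\end{equation}
Let $0<\alpha<\frac12$. Apply Lemma~\ref{lem:occ} from time $T/4$ with $w=\eps(T/4)$ and $N=3T$. Since $h\asymp T^{2\alpha}=o(T)$,
\begin{equation}
	\label{eq:U}
	U(T)\leq CT^{\kappa/2-\alpha(\kappa+n-2)}=CT^{(\alpha^*-\alpha)(\kappa+d-3)}.
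\end{equation}
For $\alpha>\alpha^*$ this is summable over $T=2^j$. Each lattice point is then visited finitely often, and the batch is unstable.

\subsection{Case of One-Way Links, $\alpha\leq\alpha^*$}
\label{sec:D}

Let $\alpha=\alpha^*$. Our policy acts only in the windows $[T,3T)$ with $T=2^{4^j}$, $j\geq1$. We show that for each $t_0$ and all large $T$ of this form,
\begin{equation}
	\label{eq:goal}
	\sum_{t=T}^{3T}\PP_{t_0}[X_t=0]\geq c .
\end{equation}
At most $3T^{1/4}$ redirections precede time $T$. By the central limit theorem, the event that $X_T\in\cone$ and $|X_T|\leq\sqrt T$ has $\PP_{t_0}$-probability at least $c$. If it fails, the policy skips the window. From now on we work under $\PP_T$ on this event.

\textit{Step 1: the policy.} Ignore open links at random so that each has the constant rate $w=\eps(3T)$, and put $h=\lceil w^{-2}\rceil$. An \textit{opportunity} for $e=(i,j)$ is a slot in which $e$ is open, is not ignored, and a customer arrives at $i$. It has probability $pw$. Divide time into \textit{cycles} $[\sigma_{k-1},\sigma_k)$ by $\sigma_0=T$ and
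\begin{equation}
	\sigma_k=\min\big(\sigma_{k-1}+T,\ \inf\{t\geq\sigma_{k-1}+h:\ S_t-S_{\sigma_{k-1}}\in\cone\}\big).
\end{equation}
By Carath\'eodory's theorem, each $x\in\cone$ can be written as $\sum_ec_e(x)b_e$ with $0\leq c_e(x)\leq C_2|x|$.

Each link keeps an account, which starts at $c_e(X_T)$. When a cycle ends with an increment $x\in\cone$ of $S$, the account grows by $c_e(x)$. At an opportunity for $e$, if the account is at least $1$, the customer is redirected and $1$ is deducted. Otherwise the opportunity is \textit{missed}. If $\sigma_k<2T$, then none of the first $k$ cycles was cut off, and
\begin{equation}
	\label{eq:account}
	X_{\sigma_k}=\sum_e(\text{account of $e$ at time $\sigma_k$})\,b_e .
\end{equation}

\textit{Step 2: one cycle.} For estimates on the cycles we may let the rate $w$ persist forever, as this changes nothing before time $3T$. The cycles are then i.i.d. Let $\tau_k$ be the length of cycle $k$, let $\sqrt h\,D_k=|S_{\sigma_k}-S_{\sigma_{k-1}}|$, and let $\sqrt h\,N_k$ be the least number of opportunities that any link has in it. Lemma~\ref{lem:cone} with $A=0$ gives
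\begin{equation}
	\label{eq:tau}
	\PP[\tau_k>s]\asymp(h/s)^{\kappa/2}\quad(h\leq s<T),\qquad
	\EE\min(\tau_k,s)\leq Cs(h/s)^{\kappa/2}\quad(s\geq h).
\end{equation}
Stop the cycle after at most $x^2h$ slots, for an integer $x\geq1$. Wald's identity for second moments and Chebyshev's inequality yield
\begin{equation}
	\label{eq:D}
	\PP[D_k>x]\leq\PP[\tau_k>x^2h]+\frac{C\,\EE\min(\tau_k,x^2h)}{x^2h}\leq Cx^{-\kappa}.
\end{equation}
Next let $x\geq1$ be such that $s=\lceil2xh/p\rceil<T$. By Chernoff's bound, every link has at least $pws/2\geq x\sqrt h$ opportunities within $s$ slots, except with probability $Ce^{-c\sqrt h}$. This is negligible compared with $\PP[\tau_k>s]$, so
\begin{equation}
	\label{eq:N}
	\PP[N_k\geq x]\geq cx^{-\kappa/2}.
\end{equation}
Thus the opportunities have a heavier tail than the demands placed on them.

\textit{Step 3: the accounts stay small.} Put $J=\lfloor c_2(T/h)^{\kappa/2}\rfloor$. By \eqref{eq:tau} and Markov's inequality, $\PP[\sigma_J\geq2T]\leq\frac14$ if the constant $c_2$ is small. Fix $k\in[J/2,J]$. As in Loynes' argument \cite{Loynes}, we number the cycles backwards: $D_i'=D_{k+1-i}$ and $N_i'=N_{k+1-i}$.

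Suppose that the last missed opportunity of a link before $\sigma_k$ lies in cycle $k+1-l$. Its account was below $1$ at that moment, so at time $\sigma_k$ it is at most
\begin{equation}
	\label{eq:miss}
	1+\sqrt h\,\Big(C_2\sum_{i\leq l}D_i'-\sum_{i<l}N_i'\Big).
\end{equation}
If the link has missed no opportunity, its account is at most
\begin{equation}
	\label{eq:nomiss}
	\sqrt h\,\Big(C_2\sqrt{T/h}+C_2\sum_{i\leq k}D_i'-\sum_{i\leq k}N_i'\Big).
\end{equation}
Let $\chi=3/(2\kappa)>1$. By \eqref{eq:D}, $\EE D_k^{1/\chi}\leq C$. Use subadditivity of $x^{1/\chi}$ and the maximal inequality $\PP[\sup_l l^{-1}\sum_{i\leq l}Y_i>x]\leq\EE Y_1/x$ for nonnegative i.i.d.\ variables. They provide a constant $A\geq1$ such that, with probability at least $\frac78$,
\begin{equation}
	\label{eq:demand}
	C_2\sum_{i\leq l}D_i'\leq Al^\chi\qquad\text{for all }l\leq k .
\end{equation}
Since $k^\chi\asymp(T/h)^{3/4}$, for large $T$ we have $C_2\sqrt{T/h}\leq Ak^\chi$, and \eqref{eq:N} applies to $x=2Al^\chi$ for all $l\leq k$. Therefore
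\begin{equation}
	\PP\big[N_i'<2Al^\chi\text{ for all }i<l\big]\leq\exp\big(-c(l-1)l^{-3/4}\big).
\end{equation}
This is summable in $l$. So there is a constant $l_0$ such that, with probability at least $\frac78$,
\begin{equation}
	\label{eq:supply}
	\sum_{i<l}N_i'\geq2Al^\chi\qquad\text{for all }l_0\leq l\leq k .
\end{equation}
For large $T$ we have $k\geq l_0$. Under \eqref{eq:demand} and \eqref{eq:supply}, both \eqref{eq:miss} and \eqref{eq:nomiss} are then at most $1+Al_0^\chi\sqrt h$. With \eqref{eq:account} we conclude that
\begin{equation}
	\PP_T\big[\sigma_k<2T,\ |X_{\sigma_k}|\leq C\sqrt h\,\big]\geq\tfrac12\qquad(J/2\leq k\leq J).
\end{equation}

\textit{Step 4: counting visits.} For $0\leq i<h$, the conditional mean of $|X_{\sigma_k+i}-X_{\sigma_k}|$ given $\F_{\sigma_k}$ is at most $C\sqrt h+Cwh\leq C\sqrt h$. The intervals $[\sigma_k,\sigma_k+h)$ are disjoint. Hence, for a larger constant $C$,
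\begin{equation}
	\sum_{t=T}^{2T+h}\PP_T\big[\,|X_t|\leq C\sqrt h\,\big]\geq chJ .
\end{equation}
Apply Lemma~\ref{lem:lower} at each of these times, with the rate bound $\eps(T)\asymp h^{-1/2}$. It uses $O(h)=o(T)$ further slots and shows that the expected number of visits to $0$ in $[T,3T]$ is at least
\begin{equation}
	chJ\cdot h^{-n/2}\asymp h^{1-n/2}(T/h)^{\kappa/2}\asymp1 ,
\end{equation}
since $\alpha=\alpha^*$. This proves \eqref{eq:goal}.

\subsection{From the Excess to the Queues}
\label{sec:E}

The event $X_t=0$ only says that all queues are equally long. Their common length is not independent of the history of the excess, so one more estimate is needed. It holds for both kinds of links and every policy, with $U(T)$ as in \eqref{eq:defU}.

\begin{lemma}
\label{lem:empty}
There are constants $c_K>0$ and $\gamma_K$, with $\gamma_K\to0$ as $K\to\infty$, such that for all $t_0$, all integers $K\geq1$ and all large powers of two $T$,
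\begin{equation}
	\sum_{t=T}^{3T}\PP_{t_0}[q_{t+K}=0]\geq c_K\Big(\sum_{t=T}^{3T}\PP_{t_0}[X_t=0]-\gamma_KU(T)-\frac1T\Big).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $X_t=0$ and that the common length exceeds $K$. Let $t-r$ be the last time in $[t_0,t]$ at which some queue was empty, or $t_0$ if there is none. Let $i$ be a shortest queue at that time. The server is active in all later slots, so
\begin{equation}
	K<q_t^{(i)}\leq q_{t-r}^{(i)}+1+Y,\qquad
	Y=\sum_{s=t-r}^{t-1}\big(a_s^{(i)}+1_{\{\ell_s\neq\emptyset\}}-m_s\big).
\end{equation}
For fixed $t,r,i$, the sum $Y$ is independent of $\F_{t-r}$. Its terms are independent, lie in $[-1,2]$, and have means at most $-c$ by \eqref{eq:load}.

If $r>T/2$, we use $Y\geq-|q_{t_0}|$. By Hoeffding's inequality, the probabilities of these events add up to at most $1/T$ over all $t,r,i$ when $T$ is large.

If $r\leq T/2$, then $t-r\geq T/2>t_0$ and $q_{t-r}^{(i)}=0$. This forces $Y\geq K$ and $r\geq K/2$, while $X_t=0$ forces $|X_{t-r}|\leq Br$. Summed over $t,r,i$, these events have probability at most
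\begin{equation}
	d\sum_{r\geq K/2}e^{-cr}\,Cr^n\,U(T)=:\gamma_KU(T).
\end{equation}

Finally, if $X_t=0$ and the common length is at most $K$, then $K$ slots with $a_s=0$ and $m_s=1$ empty the batch. This has probability $c_K=(\bar m(1-p)^d)^K$.
\end{proof}

For Theorem~\ref{th:two}, sum Lemma~\ref{lem:empty} over $T=2^j$ with $j_0\leq j<J$. Each slot is counted at most twice. By \eqref{eq:green}, $U(T)\leq CT\Phi(T/8)$, so the $U(2^j)$ add up to at most $C\Sigma(2^J)$. Choose $K$, independently of $t_0$, so large that $C\gamma_K$ is below half the constant in \eqref{eq:first}. For large $J$, the set $I=[2^{j_0}+K,\,2^{J+1}+K]$ then satisfies $\sum_{t\in I}\PP_{t_0}[q_t=0]\geq c\Sigma(2^J)$. Since $q_t=0$ implies $X_t=0$, and $\Sigma(2^{J+1})\leq2\Sigma(2^J)$, the bound \eqref{eq:green} supplies the second hypothesis of Lemma~\ref{lem:zeroone} with $R=C\Sigma(2^J)$. Hence the batch is quasi-stable.

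For Theorem~\ref{th:one} with $\alpha=\alpha^*$, we have $U(T)\leq C$ by \eqref{eq:U}. For a large fixed $K$, \eqref{eq:goal} and Lemma~\ref{lem:empty} give $\sum_{t\in I}\PP_{t_0}[q_t=0]\geq c$ with $I=[T+K,3T+K]$ and $T=2^{4^j}$ large. Lemma~\ref{lem:occ}, applied from any $s\in I$ with $w=\eps(T)$ and $N=2T$, supplies the second hypothesis of Lemma~\ref{lem:zeroone} with $R=C$. This completes both proofs.

\section{Conclusion}

Under assumption \eqref{eq:load}, we determined when fading two-way links can make a batch of synchronized queues quasi-stable. The answer is the divergence of $\sum_t\det(L_t+t^{-1/2}I)$, with the determinant taken on $\one^\perp$. It is attained by a rule that compares two queues and needs no knowledge of the rates. The dichotomy between $d\leq3$ and $d\geq4$ is the case $L_t=0$.

For connected acyclic one-way links with a common power-law rate and $d\geq4$, we found the critical exponent and showed that the critical case is quasi-stable under a suitable policy. Here the controller has to wait until chance produces an excess that the links can remove, which is why a cone exponent replaces the determinant.

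\section{Open Questions}

Monotonicity cannot simply be dropped from Theorem~\ref{th:two}. Let $d\geq4$ and let a connected graph be usable, at a constant rate, only in the slots $t=2^j$. Then \eqref{eq:series} diverges. Yet $X_t$ stays within $O(\log t)$ of $S_t$, so \eqref{eq:gauss} and the Borel--Cantelli lemma show that the batch is unstable. We do not know a criterion for arbitrary sequences of rates.

One-way links with unequal rates, and mixtures of one-way and two-way links, are not covered by our theorems. A common generalization would have to combine the ranking of the links with the exponents of several cones.

Finally, the policy for one-way links uses the clock and keeps accounts. It remains open whether a policy that looks only at the current queue state can reach $\alpha^*$.

\begin{thebibliography}{99}

\bibitem{Harrison}
J.~M. Harrison, ``Assembly-like queues,'' {\em Journal of Applied Probability}, 1973.

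\bibitem{Latouche}
G.~Latouche, ``Queues with paired customers,'' {\em Journal of Applied Probability}, 1981.

\bibitem{SW}
R.~Schoeffauer and G.~Wunder, ``Stability results on synchronized queues in discrete-time for arbitrary dimension,'' arXiv:2006.14277, 2020.

\bibitem{MV}
M.~Menshikov and S.~Volkov, ``Urn-related random walk with drift $\rho x^\alpha/t^\beta$,'' {\em Electronic Journal of Probability}, 2008.

\bibitem{GO}
M.~Gradinaru and Y.~Offret, ``Existence and asymptotic behaviour of some time-inhomogeneous diffusions,'' {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 2013.

\bibitem{QZ}
Z.~Qian and W.~Zheng, ``Sharp bounds for transition probability densities of a class of diffusions,'' {\em Comptes Rendus Math\'ematique}, 2002.

\bibitem{GPZ}
O.~Gurel-Gurevich, Y.~Peres, and O.~Zeitouni, ``Localization for controlled random walks and martingales,'' {\em Electronic Communications in Probability}, 2014.

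\bibitem{DHS}
A.~Dembo, R.~Huang, and V.~Sidoravicius, ``Walking within growing domains: recurrence versus transience,'' {\em Electronic Journal of Probability}, 2014.

\bibitem{Spitzer}
F.~Spitzer, {\em Principles of Random Walk}, 2nd ed. Springer, 1976.

\bibitem{Hajek}
B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' {\em Advances in Applied Probability}, 1982.

\bibitem{DeBlassie}
R.~D. DeBlassie, ``Exit times from cones in $\mathbb{R}^n$ of Brownian motion,'' {\em Probability Theory and Related Fields}, 1987.

\bibitem{BS}
R.~Ba\~nuelos and R.~G. Smits, ``Brownian motion in cones,'' {\em Probability Theory and Related Fields}, 1997.

\bibitem{Zaitsev}
A.~Yu. Zaitsev, ``Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments,'' {\em ESAIM: Probability and Statistics}, 1998.

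\bibitem{Loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' {\em Mathematical Proceedings of the Cambridge Philosophical Society}, 1962.

\end{thebibliography}

\end{document}
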